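\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The price of dimension in trajectory inference}
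\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lavenant, Zhang, Kim and Schiebinger proved that the law of a diffusion driven by a time-dependent potential can be recovered from samples of its temporal marginals. We determine how the cost of this recovery grows with the dimension $d$. Consider drifts of Euclidean norm at most $L$ on the $d$-torus, with marginals bounded in $L^2$. For large $d$, the number of samples needed to reach accuracy $\eps$ is $d^{\Theta(L^4/\eps^2)}$, up to a factor $\log(L/\eps)$ in the exponent. The lower bound holds for every estimator and every adaptive experimental design, even if only the mean motion of one coordinate is asked for. The upper bound is attained by a convex method whose running time obeys the same bound. We also give an explicit family, with $L=1$, for which $O(\eps^{-4}\log d)$ samples suffice and yet inference is computationally hard. Statistical query algorithms need $d^{\Omega(1/\eps^2)}$ resources on it, and under the learning with errors assumption no algorithm is polynomial in $d$ and $1/\eps$.
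\end{abstract}

\tableofcontents

\section{Introduction}

Single cell RNA-sequencing measures thousands of genes in a cell and destroys the cell in doing so. A time course therefore consists of independent samples from the marginals of a high-dimensional process whose paths are never seen. Lavenant, Zhang, Kim and Schiebinger \cite{LZKS} put the recovery of these paths on a rigorous footing. They showed that a diffusion on a compact manifold is determined by its marginals when its diffusivity is known and its drift is the gradient of a time-dependent potential. They also built a consistent estimator by convex optimization. Their consistency theorem is qualitative, and they ask for quantitative bounds and for their consequences on the design of experiments.

In this application the dimension is large and the desired accuracy is moderate. The question asked is often modest too: one wants to know how a gene, or a gene signature, evolves along a typical trajectory. The marginal of one coordinate can be learned from a number of samples that does not depend on the dimension. One may hope that the same is true of its trajectories, at least when the norm of the drift does not grow with the dimension.

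We show that it is not. At fixed accuracy the cost is polynomial in the dimension, and the degree of the polynomial is the inverse square of the accuracy, up to a logarithm. This is Theorem~\ref{thm:main}, our main result. Section~\ref{sec:summary} describes the results and Section~\ref{sec:related} discusses earlier work.

\subsection{Mathematical setup}

The state space is the flat torus $\T^d$, where $\T=\mathbb{R}/2\pi\mathbb{Z}$, with its uniform probability measure $\vol$. We consider the law $\P$ of the solution of
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=-\nabla\Psi(t,X_t)\dd t+\sqrt2\dd B_t,\qquad t\in[0,1],
\end{equation}
where $\Psi$ is smooth and $X_0$ has a smooth positive density. This is the model of \cite[Theorems 2.1 and 2.3]{LZKS} with diffusivity $\sigma^2=2$. With $b=-\nabla\Psi$, the density $\rho_t$ of $X_t$ solves
\begin{equation}\label{eq:fp}
\partial_t\rho=\Delta\rho-\dv(b\rho).
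\end{equation}
We denote by $\Cl_d(L,\Lambda)$ the set of such laws for which
\[
\sup_{t,x}|\nabla\Psi(t,x)|\le L,\qquad \sup_t\|\rho_t\|_{L^2(\vol)}\le\Lambda .
\]
Here $|\cdot|$ is the Euclidean norm. No bound is placed on other derivatives of $\Psi$. The second condition is essentially one on the initial law, because \eqref{eq:fp} gives $\frac{\mathrm d}{\mathrm dt}\|\rho_t\|_2^2\le\frac{L^2}{2}\|\rho_t\|_2^2$. For instance, if $L\ge1$ and $\|\rho_0\|_2\le2$, it holds with $\Lambda=e^{L^2}$.

The class contains the law $\W$ of stationary Brownian motion, for which $\Psi=0$ and $\rho_t=1$. Each of its members has relative entropy at most $2\log\Lambda+L^2/4$ with respect to $\W$. Thus the regularizing functional of \cite{LZKS} is bounded on the class independently of $d$.

\subsection{Inference goal}

An estimator with $n$ samples chooses a time $t$, receives an independent draw from $\rho_t$, and repeats this $n$ times. It may be randomized, and each time may depend on the earlier draws. This covers every way of dividing $n$ cells among time points. The estimator returns a law $\widehat\P$ on paths.

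We measure errors through correlations of Lipschitz observables:
\begin{equation}\label{eq:dist}
\dist(\P,\Q)=\sup\Big|\E_\P\prod_{i=1}^kf_i(X_{t_i})-\E_\Q\prod_{i=1}^kf_i(X_{t_i})\Big|.
\end{equation}
The supremum is over all $k$, all times $t_1<\dots<t_k$, and all $f_i:\T^d\to[-1,1]$ with $\sum_i\Lip(f_i)\le2$. This is a distance between laws on paths. For $k=2$ it compares the correlations between a signature at one time and a signature at a later time. Let $n^*(d,L,\Lambda,\eps)$ be the least $n$ for which some estimator achieves $\dist(\widehat\P,\P)\le\eps$ with probability at least $2/3$, for every $\P\in\Cl_d(L,\Lambda)$.

Our lower bounds concern a single number, the mean rotation of the first coordinate:
\[
\Rot(\P)=\E_\P\sin\big(X^{(1)}_1-X^{(1)}_0\big).
\]
Expanding the sine gives $|\Rot(\P)-\Rot(\Q)|\le2\dist(\P,\Q)$. The lower bounds therefore also apply to the total variation and Wasserstein losses on the two-time coupling of that coordinate alone.

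\subsection{Summary of contribution}\label{sec:summary}

\subsubsection{A travelling wave}

We first describe the mechanism informally. Write $x=(x_1,y)\in\T\times\T^{d-1}$. Fix an integer $j$ and a vector $s\in\{-1,0,1\}^{d-1}$ with $j^2$ nonzero entries. Consider the marginals
\begin{equation}\label{eq:wave}
\rho_t(x)=1+a\cos\big(jx_1+s\cdot y-j^2t\big).
\end{equation}
They are produced by a gradient drift of size $L\approx aj$. The wave drags particles along, and the first coordinate acquires a mean velocity of order $a^2j\approx L^2/j$. Yet any $j^2$ of the $d$ coordinates are exactly uniform at all times. A velocity $\eps$ can thus be concealed in an interaction among $j^2\approx L^4/\eps^2$ coordinates, and there are roughly $d^{j^2}$ such interactions. The example uses the time dependence of the potential, which \cite{LZKS} allows in order to account for interactions between cells.

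\subsubsection{The number of samples}

\begin{theorem}[See Theorem~\ref{thm:main}]
For $L\ge1$, small $\eps$ and large $d$,
\[
c\,\frac{L^4}{\eps^2}\ \le\ \frac{\log n^*(d,L,2,\eps)}{\log d}\ \le\ C\,\frac{L^4}{\eps^2}\log\frac L\eps .
\]
\end{theorem}

For the lower bound we superpose all the waves with random coefficients. Their effects on the first coordinate add up, while their traces in the data cancel. The potential can be kept Lipschitz with a constant independent of $d$. Its marginals are not explicit, and we control them by applying a transport inequality to the posterior distribution of the coefficients. For the upper bound we show that smoothing the marginals by the heat flow for a time $h$ causes a bias $O(L^2\sqrt h)$ in every dimension. After smoothing, only frequencies with $|k|^2$ of order $1/h$, up to a logarithm, have to be estimated.

\subsubsection{The amount of computation}

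One may try to escape the lower bound by restricting the potential to a family with few parameters. This reduces the number of samples, but not necessarily the computation.

\begin{theorem}[See Theorem~\ref{thm:comp}]
For $L=1$ and $j\approx1/\eps$, the law with marginals \eqref{eq:wave} can be identified from $O(\eps^{-4}\log d)$ samples. However, estimating $\Rot$ to accuracy $\eps$ on these laws and $\W$ has statistical query complexity $d^{\Omega(1/\eps^2)}$ for large $d$. Under the learning with errors assumption, no algorithm does it in time polynomial in $d$ and $1/\eps$.
\end{theorem}

\subsection{Organization of the article}

Section~\ref{sec:theory} states the results precisely and proves the lower bounds. Section~\ref{sec:method} builds the estimator and proves the upper bound; it does not use the proofs of Section~\ref{sec:theory}. Section~\ref{sec:discussion} lists what is left open. Standard inequalities are collected in Appendix~\ref{sec:appendix}.

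\subsection{Related work}\label{sec:related}

\paragraph*{Guarantees for trajectory inference.}
Chizat et al.\ \cite{CZHS} gave a grid-free algorithm for the minimum entropy estimator. Yao et al.\ \cite{YNCY} obtained statistical rates for the curve of marginal densities. Yao, Kim and Schiebinger quantified the convergence of many-marginal Schr\"odinger bridges as time points are added \cite{YKS1}, and their stability with respect to the marginals \cite{YKS2}. Guan et al.\ \cite{Guan} proved identifiability of time-independent potentials when the diffusivity is unknown. The closest lower bounds we know are the minimax bounds of \cite{Velocity} for the tangent velocity field of a curve of marginals. There the target is a whole vector field and the question is the rate in the sample sizes. Here the target of the lower bound is one number attached to one coordinate, and $d$ grows at fixed accuracy. We know of no earlier determination of the complexity of trajectory inference in this regime, and of no earlier computational lower bound for it.

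\paragraph*{Transport by waves.}
The mean motion of a diffusing particle in a travelling wave is the stochastic Stokes drift of Jansons and Lythe \cite{JL}. Proposition~\ref{prop:stokes} is a version of their second order expansion, with an error bound that does not depend on the dimension. That gradient fields can imitate a rotation is also seen in an example of Gigli, recalled in \cite[Appendix A]{BBP}.

\paragraph*{Lower bounds in high dimension.}
Testing against a random superposition of many modes is a classical method \cite{IS}. The statistical query model is due to Kearns \cite{Kearns}, and our argument in it is the usual one by orthogonality \cite{FGRVX}. Hiding an oscillation along a secret direction is a known source of hardness for density estimation \cite{DKS,BRST,GVV}, for regression \cite{SZB} and for score estimation \cite{Song}. We use the same device. What is particular to trajectory inference is that the hidden oscillation controls the motion of a known coordinate whose own marginals are trivial.

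\paragraph*{Low-degree methods.}
Algorithms with running time $d^{\mathrm{poly}(1/\eps)}$ based on smoothing and polynomial regression are standard in learning theory \cite{KOS}; see \cite{HSSV} for trigonometric approximation of Lipschitz functions. Our objective is a clipped form of the dual representation of the action in \cite[Section 2.2]{LZKS}, which is also the entropic action matching loss of \cite{NBSM}. Our bias bound is a commutator estimate in the spirit of DiPerna and Lions \cite{DL}.

\section{Theoretical results: hiding a rotation in high dimension}\label{sec:theory}

\paragraph*{Setting and notations.}
Integrals over tori and the norms $\|\cdot\|_p$ refer to $\vol$, and we identify a density with its measure. We write $\Ent(\cdot|\cdot)$ for relative entropy and $\Phi_h=e^{h\Delta}$ for the heat flow. The letters $c$ and $C$ denote positive universal constants which may change from line to line. In particular they never depend on $d$.

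A test \emph{separates} $\W$ from a family $\mathcal F$ of laws if it accepts with probability at least $2/3$ under $\W$, and at most $1/3$ under each member of $\mathcal F$. Note that $\Rot(\W)=0$. Suppose that $\Rot\ge5\eps$ on $\mathcal F$. Then an estimate of $\Rot(\P)$ within $2\eps$, or of $\P$ within $\eps$ in the distance $\dist$, gives such a test.

\paragraph*{Statement of the results.}
The statements involve universal constants $\eps_0>0$, $j_0\ge4$ and $C_0\ge1$, which are fixed in the proofs.

\begin{theorem}\label{thm:main}
Let $L\ge1$, $2\le\Lambda\le e^{L^2}$, $0<\eps\le\eps_0$ and $d\ge L^8/\eps^4$. Then
\[
d^{\,cL^4\eps^{-2}}\ \le\ n^*(d,L,\Lambda,\eps)\ \le\ d^{\,CL^4\eps^{-2}\log(\Lambda L/\eps)} .
\]
The lower bound already holds for estimating $\Rot(\P)$ within $2\eps$, with the initial law known to be uniform.
\end{theorem}

Our two families of examples share the following parameters.

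\begin{definition}\label{def:adm}
A triple $(d,j,\eps)$ is \emph{admissible} if $0<\eps\le\eps_0$ and $j$ is an integer with $j\ge j_0$ and $j^2<d$. We then set
\[
K=j^2,\qquad \ell=\sqrt{C_0\eps j},\qquad \mathcal S=\{s\in\{-1,0,1\}^{d-1}:|s|^2=K\},\qquad N=|\mathcal S|=2^K\binom{d-1}{K}.
\]
\end{definition}

Note that $N\ge2^K$ and $N\ge(d/K)^K$.

\begin{theorem}\label{thm:lower}
For every admissible triple there is a family $\mathcal F\subset\Cl_d(\ell,2)$ of laws with uniform initial distribution and with $\Rot\ge5\eps$, such that no test using at most $N^{1/4}$ samples separates $\W$ from $\mathcal F$.
\end{theorem}

For computation we use two standard frameworks. A \emph{statistical query} of tolerance $\tau$ consists of a time $t$ and a function $\varphi:\T^d\to[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\int\varphi\rho_t$. A statistical query test sees the data only through such queries, which it may choose adaptively, and it must succeed for all permitted answers. For unrestricted algorithms we need a hardness assumption.

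\begin{assumption}[Learning with errors]\label{ass:lwe}
Let $s$ be uniform in $\{-1,1\}^K$. Consider independent samples $(y,s\cdot y+\zeta)\in\T^K\times\T$, where $y$ is uniform and $\zeta$ is an independent standard Gaussian. No randomized algorithm running in time polynomial in $K$ distinguishes these samples from uniform ones with advantage $1/3$ for infinitely many $K$.
\end{assumption}

This is a form of the usual decisional assumption of Regev \cite{Regev}. The reduction to secrets in $\{-1,1\}^K$ is in \cite{Mic}, the passage to continuous samples and errors is in \cite{GVV}, and the noise variance can be raised to one by adding noise. As is customary, we ignore the rounding of real numbers to polynomially many bits.

\begin{theorem}\label{thm:comp}
Let $(d,j,\eps)$ be admissible and let $a=\ell/(5j)$. For each $s\in\mathcal S$ there is a law $\P^s\in\Cl_d(\ell,2)$ with marginals \eqref{eq:wave} and with $\Rot(\P^s)\ge5\eps$. The family $\mathcal F'=\{\P^s:s\in\mathcal S\}$ has the following properties.
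\begin{enumerate}[label=(\roman*)]
\item From $Cj^3\eps^{-1}\log d$ samples one can identify any law in $\mathcal F'\cup\{\W\}$ with probability at least $2/3$.
\item A test that separates $\W$ from $\mathcal F'$ with $Q$ statistical queries of tolerance $\tau$ must have $Q\tau^{-2}\ge N/4$.
\item Let $j\to\infty$, with $d$ and $1/\eps$ efficiently computable from $j$ and bounded by a polynomial in $j$. Under Assumption~\ref{ass:lwe}, no polynomial time test separates $\W$ from $\mathcal F'$.
\end{enumerate}
\end{theorem}

The last result shows that the exponent in these lower bounds cannot be raised by more than a logarithmic factor.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $L\ge1$, $2\le\Lambda\le e^{L^2}$ and $0<\eps\le1$. There is an estimator that achieves $\dist(\widehat\P,\P)\le\eps$ with probability at least $2/3$ for every $\P\in\Cl_d(L,\Lambda)$, and whose number of samples and running time are at most $d^{\,CL^4\eps^{-2}\log(\Lambda L/\eps)}$. It outputs the drift and the unnormalized initial density of a diffusion.
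\end{theorem}

We make two remarks before the proofs.

\begin{remark}[Exponential cost]
Fix $\eps\le\eps_0$ and $\Lambda=2$, and let $L$ grow with $d$. Our constants satisfy $C_0\eps_0\le1$, so that $\ell^2\le j$. If $L\ge d^{1/4}$ we may take $j=\lfloor\sqrt{d-1}\rfloor$ in Theorem~\ref{thm:lower}, and $n^*\ge2^{cd}$ for large $d$. If $L\le d^{1/4-\eta}$ with $\eta>0$, Theorem~\ref{thm:upper} gives $\log n^*=o(d)$. The cost therefore becomes exponential at $L=d^{1/4+o(1)}$. This is far below the norm $d^{1/2}$ of a drift of order one in every coordinate.
\end{remark}

\begin{remark}[Smoother potentials]
Fix an integer $r\ge1$. By the explicit formula \eqref{eq:profile}, the space-time derivatives of the potential of $\P^s$ up to order $r$ have operator norm at most $C_raj^{2r}$. This is at most $1$ when $j\le c_r\eps^{-1/(4r-1)}$. So even under dimension-free bounds on $r$ derivatives, Theorem~\ref{thm:comp}(ii) gives an exponent of order $\eps^{-2/(4r-1)}$, and Theorem~\ref{thm:comp}(iii) still applies.
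\end{remark}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound take $j=\lfloor L^2/(C_0\eps)\rfloor$. Decreasing $\eps_0$ if necessary, we have $j\ge j_0$. Moreover $\ell\le L$ and
\[
\frac{L^4}{4C_0^2\eps^2}\le K\le\frac{L^4}{\eps^2}\le\sqrt d .
\]
The triple $(d,j,\eps)$ is admissible. An accurate estimator separates $\W$ from the family of Theorem~\ref{thm:lower}, so it uses more than $N^{1/4}\ge d^{K/8}$ samples.
\end{proof}

\subsection{Preliminaries for the proofs of Theorems \ref{thm:lower} and \ref{thm:comp}}

Both families consist of potentials that oscillate in $x_1$ and travel in that direction. The next proposition shows that every such potential makes the first coordinate rotate, whatever its dependence on the other coordinates.

\begin{prop}\label{prop:stokes}
For each $\theta\in(0,1)$ there is $\delta_0\in(0,1/4]$ with the following property. Let $\ell>0$ and $j\in\mathbb N$ satisfy $\delta:=(1+\ell^2)/j\le\delta_0$. Let $V$ be a smooth function and $\rho_0$ a smooth positive density on $\T^d$, both $2\pi/j$-periodic in $x_1$. Assume that
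\[
\int_\T V(x_1,y)\dd x_1=0\ \text{ for all }y,\qquad |\nabla V|\le\ell,\qquad \|V\|_2\ge\frac{\theta\ell}{j},\qquad \|\rho_0-1\|_2\le\frac\ell j .
\]
Then the law $\P$ of \eqref{eq:sde} with $\Psi(t,x)=V(x_1-jt,y)$ and initial density $\rho_0$ belongs to $\Cl_d(\ell,2)$, and
\[
\Rot(\P)\ge\frac{\theta^4\ell^2}{12j}.
\]
\end{prop}

\begin{proof}
Write $\|f\|_*=\sup_{t\in[0,1]}\|f_t\|_2$. Note that $1/j$, $\ell/j$ and $\ell^2/j$ are all at most $\delta$.

\emph{Step 1: a priori bounds.} For $\xi\in\{0,1\}$, let $\nu$ be the solution of \eqref{eq:fp} with initial datum $e^{i\xi x_1}\rho_0$. Write $\nu=e^{i\xi x_1-\xi t}q$. Then $q_0=\rho_0$ and
\begin{equation}\label{eq:q}
\partial_tq=\Delta q+2i\xi\,\partial_1q-\dv(bq)-i\xi\,b_1q ,
\end{equation}
where $b_1$ is the first component of $b$. By uniqueness, $q$ is $2\pi/j$-periodic in $x_1$. For a function $f$ with this periodicity, let $\bar f$ be its mean in $x_1$ and let $\tilde f=f-\bar f$. The frequencies of $\tilde f$ satisfy $|k_1|\ge j$. Since $\bar b=0$, we have $\overline{bq}=\overline{b\tilde q}$. Apply Lemma~\ref{lem:heat} to the two components of \eqref{eq:q}:
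\[
\|\tilde q\|_*\le\frac\ell j+\frac{2\|\tilde q\|_*+\ell\|q\|_*}{j}+\frac{\ell\|q\|_*}{j^2},
\qquad
\|\bar q-1\|_*\le\frac\ell j+2\ell\|\tilde q\|_* .
\]
As $j\ge4$, the first inequality gives $\|\tilde q\|_*\le C(\ell/j)(1+\|q\|_*)$. The second then gives $\|q-1\|_*\le C\delta(1+\|q\|_*)$. For $\delta_0$ small we conclude that
\begin{equation}\label{eq:apriori}
\|q-1\|_*\le C\delta\le1,\qquad\|\tilde q\|_*\le C\ell/j .
\end{equation}
For $\xi=0$ we have $q=\rho$, so $\P\in\Cl_d(\ell,2)$.

\emph{Step 2: reduction to the linear response.} Now take $\xi=1$. By the definition of $\nu$, at the final time $\int q(1,\cdot)=e\,\E_\P\exp(iX^{(1)}_0-iX^{(1)}_1)$. Integrating \eqref{eq:q} gives $\frac{\mathrm d}{\mathrm dt}\int q=-i\int b_1\tilde q$. Taking imaginary parts,
\begin{equation}\label{eq:rot}
e\,\Rot(\P)=\operatorname{Re}\int_0^1\!\!\int b_1\tilde q\dd t .
\end{equation}
Let $V_k$ be the Fourier coefficients of $V$, and set
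\[
p(t,x)=-\sum_{|k_1|\ge j}\frac{|k|^2\,V_k}{|k|^2-ijk_1}\,e^{ik\cdot x-ijk_1t}.
\]
This function solves $\partial_tp=\Delta p-\dv b$, and $\|p\|_*\le\|V\|_2\le\ell/j$. The remainder $r=\tilde q-p$ solves
\[
\partial_tr=\Delta r+\dv\Big(2i\tilde q\,e_1-\widetilde{b(q-1)}\Big)-i\,\widetilde{b_1q},\qquad\|r_0\|_2\le2\ell/j .
\]
By \eqref{eq:apriori}, the field under the divergence has norm at most $C\delta\ell$, and the last term has norm at most $2\ell$. Lemma~\ref{lem:heat} gives $\|r_t\|_2\le(2e^{-j^2t}+C\delta)\ell/j$. Replacing $\tilde q$ by $p$ in \eqref{eq:rot} therefore costs at most $C\delta\ell^2/j$.

\emph{Step 3: the main term.} The frequencies of $V$ satisfy $j\le|k_1|\le|k|$. By Parseval's identity and the Cauchy--Schwarz inequality, for every $t$,
\[
\operatorname{Re}\int b_1p=\sum_k\frac{jk_1^2|k|^2}{|k|^4+j^2k_1^2}|V_k|^2\ \ge\ \frac{j^3}{2}\sum_k\frac{|V_k|^2}{|k|^2}\ \ge\ \frac{j^3\|V\|_2^4}{2\|\nabla V\|_2^2}\ \ge\ \frac{\theta^4\ell^2}{2j}.
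\]
Choose $\delta_0$ so that the error of Step 2 is at most half of this. Since $4e<12$, the result follows.
\end{proof}

We will use the proposition with $\theta=\min\{1/15,\,1/(4C_1+8)\}$, where $C_1$ is the universal constant of Lemma~\ref{lem:good} below. We set $C_0=60/\theta^4$, and choose $j_0$ and $\eps_0$ so that $1/j_0+C_0\eps_0\le\delta_0$. For an admissible triple we then have $\delta\le\delta_0$ and $\ell^2\le j$, and the conclusion of the proposition reads $\Rot(\P)\ge5\eps$.

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph*{A random potential.}
Let $\gamma$ be the law of a vector $g=(g_s)_{s\in\mathcal S}\in\mathbb C^N$ of independent standard complex Gaussians, so that $\E|g_s|^2=1$. On $\T^{d-1}$ define
\[
F_g(y)=\frac1{\sqrt N}\sum_{s\in\mathcal S}g_se^{is\cdot y},\qquad U_g=\Big(F_g,\frac{\nabla F_g}{j}\Big)\in\mathbb C^d,\qquad G_g=\frac{F_g}{\sqrt{1+|U_g|^2}} .
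\]
The denominator damps the field wherever the field or its gradient is large. For $C_1>0$, let $\mathcal K$ be the set of those $g$ such that $\|G_g\|_2^2\ge1/8$ and, at every point and for every unit vector $u\in\mathbb R^{d-1}$,
\begin{equation}\label{eq:good}
|\partial_uF_g|\le C_1K,\qquad|\partial_u\nabla F_g|\le C_1K .
\end{equation}

\begin{lemma}\label{lem:good}
There is a universal $C_1$ such that $\gamma(\mathcal K)\ge1/16$ whenever $1\le K<d$.
\end{lemma}

\begin{proof}
At each point, $\E|F_g|=\sqrt\pi/2$ and $\E|U_g|^2=2$. The Cauchy--Schwarz inequality gives $\E|G_g|^2\ge\pi/12>1/4$. Since $|G_g|\le1$, we have $\|G_g\|_2^2\ge1/8$ with probability at least $1/8$.

For \eqref{eq:good} we follow the Salem--Zygmund argument \cite{Kahane}. Let $s$ be uniform in $\mathcal S$ and let $u$ be a unit vector. Conditioning on the support of $s$,
\[
\E(s\cdot u)^2=\frac K{d-1},\qquad\E(s\cdot u)^4\le3\,\E\Big(\sum_{i:\,s_i\ne0}u_i^2\Big)^2\le\frac{3K}{d-1}.
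\]
So for unit vectors $u,u'$, both $\partial_uF_g(y)$ and $\partial_u\partial_{u'}F_g(y)$ are centered complex Gaussians of variance at most $3K/(d-1)$. Each exceeds $z$ in modulus with probability at most $\exp(-z^2(d-1)/(3K))$.

If $f$ has its frequencies in $\mathcal S$, Bernstein's inequality along a line gives $|f(y)-f(y')|\le K\|y-y'\|_\infty\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a regular grid of $\lceil2\pi K\rceil^{d-1}$ points. Likewise, at the cost of a factor two, $u$ and $u'$ may be restricted to a $1/4$-net of the sphere with at most $9^{d-1}$ points. A union bound over these $(CK)^{d-1}$ choices shows that, with probability at least $15/16$, the left hand sides of \eqref{eq:good} are everywhere at most $C\sqrt{K\log(2K)}\le C_1K$.
\end{proof}

For $g\in\mathcal K$ set
\[
V_g(x_1,y)=\frac{\ell}{(C_1+2)j}\operatorname{Re}\big(e^{ijx_1}G_g(y)\big).
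\]
Let $\P^g$ be the law of \eqref{eq:sde} with potential $V_g(x_1-jt,y)$ and uniform initial distribution, and let $\rho^g_t$ be its marginals. Our family is $\mathcal F=\{\P^g:g\in\mathcal K\}$. We give it the prior $\Pi=\gamma(\,\cdot\,|\,\mathcal K)$.

\begin{lemma}\label{lem:family}
For all $g,g'\in\mathcal K$ and $t\in[0,1]$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\P^g\in\Cl_d(\ell,2)$ and $\Rot(\P^g)\ge5\eps$.
\item $\Ent(\rho^g_t|\rho^{g'}_t)\le CKN^{-1/2}|g-g'|$.
\item $\int\rho^g_t\,\Pi(\mathrm dg)=1$ identically on $\T^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $G_g$ is the first component of $\Theta(U_g)$, where $\Theta(U)=U/\sqrt{1+|U|^2}$. The real differential $D\Theta(U)$ has norm at most $(1+|U|^2)^{-1/2}$, and it is Lipschitz in $U$ with a universal constant.

(i) We have $|\partial_uF_g|\le j|U_g|$. Together with \eqref{eq:good}, this gives
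\[
|\partial_uG_g|\le\frac{|\partial_uF_g|+|\partial_u\nabla F_g|/j}{\sqrt{1+|U_g|^2}}\le(1+C_1)j .
\]
As $|G_g|\le1$, we get $|\nabla V_g|\le\ell$. Moreover
\[
\|V_g\|_2=\frac{\ell\,\|G_g\|_2}{\sqrt2\,(C_1+2)j}\ge\frac{\ell}{(4C_1+8)j}.
\]
Proposition~\ref{prop:stokes} applies.

(ii) By \eqref{eq:good}, $|\partial_uU_g|\le2C_1K$. Therefore $|G_g-G_{g'}|\le|U_g-U_{g'}|$ and
\[
|\partial_u(G_g-G_{g'})|\le CK|U_g-U_{g'}|+|\nabla(U_g-U_{g'})| ,
\]
with the Hilbert--Schmidt norm in the last term. By Parseval's identity,
\[
\|U_g-U_{g'}\|_2=\sqrt{2/N}\,|g-g'|,\qquad\|\nabla(U_g-U_{g'})\|_2=j\,\|U_g-U_{g'}\|_2 .
\]
Thus $\|\nabla V_g-\nabla V_{g'}\|_2\le C\ell jN^{-1/2}|g-g'|$. The drifts $b^g$ and $b^{g'}$ differ by at most $2\ell$ pointwise, and $\|\rho^g_t\|_2\le2$. Girsanov's inequality \eqref{eq:girsanov} yields
\[
\Ent(\rho^g_t|\rho^{g'}_t)\le\Ent(\P^g|\P^{g'})\le\frac14\int_0^1\!\!\int|b^g-b^{g'}|^2\rho^g\dd t\le\ell\,\|\nabla V_g-\nabla V_{g'}\|_2 .
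\]
We conclude using $\ell^2j\le K$.

(iii) For $z=(z_1,z')\in\T^d$, the map $g_s\mapsto e^{i(jz_1+s\cdot z')}g_s$ preserves $\gamma$ and $\mathcal K$. It replaces $V_g$ by $V_g(\cdot+z)$. Since the initial law is uniform, it also replaces $\rho^g_t$ by $\rho^g_t(\cdot+z)$. The averaged density is therefore invariant under all translations.
\end{proof}

\paragraph*{The posterior stays close to the prior.}
Each sample carries a bounded amount of information. After $i$ samples, the posterior is thus within Wasserstein distance $O(\sqrt i)$ of the prior on average. By Lemma~\ref{lem:family}, such a displacement barely changes the distribution of the next sample. We now make this precise.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Consider a test using $n\le N^{1/4}$ samples, and fix its internal randomness. Let $\mathbb Q$ be the law of the samples when $g\sim\Pi$ and the process has law $\P^g$. Under $\W$ the samples have law $\vol^{\otimes n}$, whatever times are chosen.

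Let $\Pi_i$ be the posterior law of $g$ after $i$ samples. The mean of $\Ent(\Pi_i|\Pi)$ is the mutual information between $g$ and these samples. It is at most the average over $g$ of the relative entropy of their conditional law with respect to $\vol^{\otimes i}$. Since $\Ent(\rho^g_t|\vol)\le\log4$ for all $g$ and $t$, the chain rule gives $\E\,\Ent(\Pi_i|\Pi)\le i\log4$. By Lemma~\ref{lem:good},
\[
\Ent(\Pi|\gamma)\le\log16,\qquad\E\,\Ent(\Pi_i|\gamma)\le i\log4+\log16 .
\]
Talagrand's inequality \eqref{eq:talagrand} and the triangle inequality now give $\E\,W_2(\Pi_i,\Pi)\le C\sqrt{i+1}$.

Given the first $i$ samples, the next time $t$ is determined, and the next sample has density $\int\rho^g_t\,\Pi_i(\mathrm dg)$. Let $(g,g')$ be an optimal coupling of $\Pi_i$ and $\Pi$. By Lemma~\ref{lem:family}(ii) and (iii), and the joint convexity of entropy,
\[
\Ent\Big(\int\rho^g_t\,\Pi_i(\mathrm dg)\,\Big|\,\vol\Big)=\Ent\Big(\int\rho^g_t\,\Pi_i(\mathrm dg)\,\Big|\int\rho^{g'}_t\,\Pi(\mathrm dg')\Big)\le\frac{CK}{\sqrt N}\,W_2(\Pi_i,\Pi).
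\]
Summing over $i<n$ with the chain rule, and using $N\ge2^K$,
\[
\Ent(\mathbb Q|\vol^{\otimes n})\le\frac{CKn^{3/2}}{\sqrt N}\le CKN^{-1/8}\le CK2^{-K/8}.
\]
If $j_0$ is large enough, Pinsker's inequality shows that the total variation distance between $\mathbb Q$ and $\vol^{\otimes n}$ is at most $1/4$. This holds for every value of the internal randomness. The acceptance probabilities under $\W$ and under the mixture thus differ by at most $1/4$, whereas separation requires $1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:comp}]
We first construct the laws. Note that $a\le1/2$. Let $\varrho(\alpha)=1+a\cos\alpha$ and $\lambda=\sqrt{1-a^2}$, so that $\int_\T1/\varrho=1/\lambda$. There is a unique function $\psi$ on $\T$ with zero mean and
\begin{equation}\label{eq:profile}
\psi'=-\frac{\varrho'}{\varrho}-\frac12+\frac{\lambda}{2\varrho}=\frac{a\sin\alpha-\frac12(a\cos\alpha+1-\lambda)}{1+a\cos\alpha}.
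\end{equation}
Set $\kappa_s=(j,s)$ and $V(x)=\psi(\kappa_s\cdot x)$. Let $\P^s$ have potential $V(x_1-jt,y)$ and initial density $\varrho(\kappa_s\cdot x)$. We have $|\kappa_s|^2=2j^2$. So the density \eqref{eq:wave} solves \eqref{eq:fp} if and only if $-\varrho'=2(\varrho'+\varrho\psi')'$, and this holds by \eqref{eq:profile}.

Since $0\le1-\lambda\le a^2$, we have $|\psi'|\le3a$, and hence $|\nabla V|\le3\sqrt2\,aj\le\ell$. Also
\[
\|V\|_2\ge\Big|\int_\T\psi\cos\alpha\Big|=\Big|\int_\T\psi'\sin\alpha\Big|=a\int_\T\frac{\sin^2\alpha}{\varrho}\ge\frac a3=\frac\ell{15j}.
\]
Finally $\|\rho_0-1\|_2\le a\le\ell/j$. Proposition~\ref{prop:stokes} gives $\P^s\in\Cl_d(\ell,2)$ and $\Rot(\P^s)\ge5\eps$.

(i) Take $n$ samples at time $0$. The mean of $\cos(\kappa_s\cdot X_0)$ is $a/2$ under $\P^s$, and it is $0$ under $\W$ and under every other member of $\mathcal F'$. By Hoeffding's inequality, if $n\ge32a^{-2}\log(6N)$, then with probability at least $2/3$ all $N$ empirical means are at distance less than $a/4$ from their expectations. They then identify the law. It remains to note that $a^{-2}\le25j/\eps$ and $\log N\le j^2\log(2d)$.

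(ii) Answer each query $(t,\varphi)$ by $\int\varphi$, which is correct under $\W$. For fixed $t$, the functions $\rho^s_t-1$, $s\in\mathcal S$, are orthogonal and have norm at most $1$. By Bessel's inequality, the answer is also permitted under $\P^s$ for all but at most $\tau^{-2}$ values of $s$.

Suppose that $Q\tau^{-2}<N/4$, and let $s$ be uniform and independent of the test. Under $\P^s$, give the answer $\int\varphi$ whenever it is permitted. With probability at least $3/4$, all $Q$ answers are the same as under $\W$. A test that accepts under $\W$ with probability at least $2/3$ then accepts under some $\P^s$ with probability at least $2/3-1/4>1/3$.

(iii) Suppose that a polynomial time test separates $\W$ from $\mathcal F'$. We use it to distinguish the two distributions of Assumption~\ref{ass:lwe} with $K=j^2$. When the test asks for a sample at time $t$, take a fresh input sample $(y,z)\in\T^K\times\T$. Draw $x_1$ from the density
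\[
x_1\mapsto1+a\sqrt e\,\cos(jx_1+z-j^2t),
\]
which is nonnegative and is easily sampled by rejection. Return $(x_1,y)$, completed by $d-1-K$ independent uniform coordinates.

If $z$ is uniform and independent of $y$, the returned point is uniform, as under $\W$. If $z=s\cdot y+\zeta$, we use $\E\cos(\alpha+\zeta)=e^{-1/2}\cos\alpha$. The returned point then has exactly the density \eqref{eq:wave}, with $s$ completed by zeros. The test therefore distinguishes the two cases with advantage $1/3$, in time polynomial in $K$. This contradicts the assumption.
\end{proof}

\section{Methodology: regression on low frequencies}\label{sec:method}

In this section we prove Theorem~\ref{thm:upper}. Throughout, $\P\in\Cl_d(L,\Lambda)$ with $L\ge1$ and $2\le\Lambda\le e^{L^2}$. We write $b_t=b(t,\cdot)$.

\subsection{Smoothing the marginals}

Let $h>0$ and let $Z\sim\mathcal N(0,2hI_d)$ be independent of $X$. Set
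\[
\rho^h_t=\Phi_h\rho_t,\qquad b^h_t(y)=\frac{\Phi_h(b_t\rho_t)(y)}{\Phi_h\rho_t(y)}=\E\big[b_t(X_t)\,\big|\,X_t+Z=y\big].
\]
Then $|b^h|\le L$, and $\rho^h$ solves \eqref{eq:fp} with drift $b^h$. Let $\P^h$ be the law of the diffusion with drift $b^h$ and initial density $\rho^h_0$. Its marginals are the $\rho^h_t$. The noise $Z$ has size $\sqrt{2hd}$, but the bounds below do not involve $d$.

\begin{prop}\label{prop:smooth}
For every $h>0$,
\[
\text{(i)}\quad\int_0^1\!\!\int|b^h_t-\Phi_hb_t|^2\rho^h_t\dd t\le20L^4h,
\qquad\qquad
\text{(ii)}\quad\dist(\P,\P^h)\le CL^2\sqrt h .
\]
\end{prop}

Since $\Phi_hb_t$ is a gradient, part (i) says that the drift of $\P^h$ is almost a gradient.

\begin{proof}
We use two elementary bounds. First, by Parseval's identity, for every smooth $f$,
\begin{equation}\label{eq:shift}
\E\|f(\cdot+Z)-f\|_2^2=2\sum_k(1-e^{-h|k|^2})|f_k|^2\le2h\|\nabla f\|_2^2 .
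\end{equation}
Second, let $\mathcal I_t=4\|\nabla\sqrt{\rho_t}\|_2^2$ be the Fisher information. By \eqref{eq:fp},
\[
\frac{\mathrm d}{\mathrm dt}\Ent(\rho_t|\vol)=-\mathcal I_t+\int b_t\cdot\nabla\rho_t\le-\frac{\mathcal I_t}2+\frac{L^2}2 .
\]
As $0\le\Ent(\rho_t|\vol)\le2\log\Lambda\le2L^2$, this gives
\begin{equation}\label{eq:fisher}
\int_0^1\mathcal I_t\dd t\le5L^2 .
\end{equation}

(i) Fix $t$ and drop it from the notation. With $Z'$ an independent copy of $Z$,
\[
\rho^h(y)\big(b^h-\Phi_hb\big)(y)=\E\big[(\rho(y+Z)-\rho(y+Z'))\,b(y+Z)\big].
\]
Factor the difference of densities as a difference of squares and apply the Cauchy--Schwarz inequality. This gives
\[
\rho^h(y)\,|b^h-\Phi_hb|^2(y)\le4L^2\,\E\big|\sqrt\rho(y+Z)-\sqrt\rho(y+Z')\big|^2 .
\]
By \eqref{eq:shift} with $2h$ in place of $h$, the integral in $y$ is at most $4L^2h\,\mathcal I_t$. We conclude with \eqref{eq:fisher}.

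(ii) Let $f_i$ and $t_i$ be as in \eqref{eq:dist}. By approximation we may take the $f_i$ smooth. Define
\[
w_t(x)=\E_\P\Big[\prod_{t_i\le t}f_i(X_{t_i})\,\Big|\,X_t=x\Big],\qquad
u_t(x)=\E_{\P^h}\Big[\prod_{t_i>t}f_i(X_{t_i})\,\Big|\,X_t=x\Big].
\]
Both are bounded by $1$. Between the times $t_i$, the product $\rho w$ solves \eqref{eq:fp}, and $\partial_tu+\Delta u+b^h\cdot\nabla u=0$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\int w^2\rho=-2\int|\nabla w|^2\rho,\qquad\frac{\mathrm d}{\mathrm dt}\int u^2\rho^h=2\int|\nabla u|^2\rho^h .
\]
At $t_i$ we have $w_{t_i}=f_iw_{t_i-}$ and $u_{t_i-}=f_iu_{t_i}$. So $\int w^2\rho$ can only jump down and $\int u^2\rho^h$ can only jump up. It follows that
\begin{equation}\label{eq:energy}
\int_0^1\!\!\int|\nabla w|^2\rho\dd t\le\frac12,\qquad\int_0^1\!\!\int|\nabla u|^2\rho^h\dd t\le\frac12 .
\end{equation}

Let $X$ have law $\P$, put $Y_t=X_t+Z$, and consider
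\[
\Gamma(t)=\int u_t\,\Phi_h(\rho_tw_t)=\E\big[u_t(Y_t)w_t(X_t)\big].
\]
Counting a possible jump at time $0$, the function $\Gamma$ goes from $\E_{\P^h}\prod f_i(X_{t_i})$ to $\E_\P\prod f_i(X_{t_i})$. It suffices to bound its total variation.

Between the times $t_i$,
\[
\Gamma'(t)=\int\nabla u\cdot\big(\Phi_h(b\rho w)-b^h\,\Phi_h(\rho w)\big)=\E\Big[\nabla u_t(Y_t)\cdot\operatorname{Cov}\big(b_t(X_t),w_t(X_t)\,\big|\,Y_t\big)\Big].
\]
The covariance has norm at most $L\operatorname{Var}(w_t(X_t)|Y_t)^{1/2}$. The mean of this conditional variance is at most $\E|w_t(X_t)-w_t(Y_t)|^2$. Since $|w|\le1$,
\[
\sqrt{\rho(x)}\,|w(x)-w(y)|\le\big|(\sqrt\rho\,w)(x)-(\sqrt\rho\,w)(y)\big|+\big|\sqrt\rho(x)-\sqrt\rho(y)\big| .
\]
Applying \eqref{eq:shift} to both terms, we find
\[
|\Gamma'(t)|\le L\sqrt{2h}\,\|\nabla u_t\|_{L^2(\rho^h_t)}\Big(\|\nabla w_t\|_{L^2(\rho_t)}+\sqrt{\mathcal I_t}\Big).
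\]
By \eqref{eq:fisher} and \eqref{eq:energy}, the integral of $|\Gamma'|$ is at most $CL^2\sqrt h$.

The jump of $\Gamma$ at $t_i$ is at most $\E|f_i(X_{t_i})-f_i(X_{t_i}+Z)|$. Suppose for a moment that $X_{t_i}$ is uniform. Then $(X_{t_i},X_{t_i}+Z)$ has the law of $(X'+Z_1,X'+Z_2)$, where $X'$ is uniform, $Z_1,Z_2\sim\mathcal N(0,hI_d)$, and the three are independent. Given $X'$, the difference $f_i(X'+Z_1)-f_i(X'+Z_2)$ is centered. By Gaussian concentration, for every $z>0$,
\[
\E\exp\big(z|f_i(X'+Z_1)-f_i(X'+Z_2)|\big)\le2\exp\big(z^2h\Lip(f_i)^2\big).
\]
The actual law of $X_{t_i}$ has entropy at most $2L^2$ relative to $\vol$. By the dual formula \eqref{eq:dual}, the jump is at most
\[
\inf_{z>0}\frac{2L^2+\log2+z^2h\Lip(f_i)^2}{z}\le4L\sqrt h\,\Lip(f_i).
\]
The jumps therefore add up to at most $8L\sqrt h$.
\end{proof}

\subsection{Discretization in frequency and time}

We now define the estimator. Set
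\[
h=\frac{\eps^2}{L^4},\qquad D=\Big\lceil\frac1h\log\frac{2\Lambda L^2}{\eps^2}\Big\rceil,\qquad M=(3d)^D .
\]
A vector $k\in\mathbb Z^d$ with $|k|^2\le D$ is a sum of at most $D$ signed basis vectors, so there are at most $M$ of them. Each of $d$, $D$, $L$, $\Lambda$, $1/\eps$ and $1/h$ is also at most $M$. Let $\mathcal V$ be the convex set of real trigonometric polynomials $\varphi$ with frequencies $0<|k|^2\le D$ and with $\|\nabla\varphi\|_2\le L$. These functions and their first two derivatives are bounded by $M^C$.

Take $T=M^{C_2}$ and $n_0=M^{C_3}$, where the universal integers $C_2$ and then $C_3$ are chosen large enough below. Let $\tau_i=i/T$, $I_i=[\tau_i,\tau_{i+1})$ and $\mu_i=\rho^h_{\tau_i}$. At each time $\tau_i$, $0\le i\le T$, draw $n_0$ samples and add independent copies of $Z$ to them. This gives $n_0$ samples from $\mu_i$, whose empirical measure we denote by $\widehat\mu_i$.

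\subsection{The regression problem}

The marginals are controlled only in $L^2$, so we use a loss with linear growth. For $p\in\mathbb R^d$ let
\[
\beta(p)=\max_{|v|\le L}\Big(p\cdot v-\frac{|v|^2}2\Big).
\]
The maximizer is the projection $\clip(p)$ of $p$ on the ball of radius $L$. For $|v|\le L$ put $\mathcal E(p,v)=\beta(p)-p\cdot v+|v|^2/2$. This function is convex and $2L$-Lipschitz in $p$. By strong concavity in $v$ of the maximized expression, and because $\beta(p)\le|p|^2/2$,
\begin{equation}\label{eq:gap}
\tfrac12|\clip(p)-v|^2\le\mathcal E(p,v)\le\tfrac12|p-v|^2 .
\end{equation}

For each $i<T$, let $\widehat\varphi_i\in\mathcal V$ minimize, up to an error $\eps^2$, the convex function
\[
\widehat R_i(\varphi)=\int\big(\beta(\nabla\varphi)+\Delta\varphi\big)\dd\widehat\mu_i-T\int\varphi\dd(\widehat\mu_{i+1}-\widehat\mu_i).
\]
Set $\widehat b_t=\clip(\nabla\widehat\varphi_i)$ for $t\in I_i$. Let $\widehat\rho_0$ be the density proportional to the positive part of the Fourier series of $\widehat\mu_0$ truncated to $|k|^2\le D$. The estimator $\widehat\P$ is the law of
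\[
\mathrm dX_t=\widehat b_t(X_t)\dd t+\sqrt2\dd B_t,\qquad X_0\sim\widehat\rho_0 .
\]
In the Fourier coefficients of $\nabla\varphi$, the set $\mathcal V$ is a Euclidean ball of radius $L$ and dimension at most $M$. On it, $\widehat R_i$ is Lipschitz with constant $TM^C$. Projected subgradient descent therefore computes all the $\widehat\varphi_i$ in time polynomial in $M$.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
The number of samples and the running time are polynomial in $M$, which is the announced bound. We show that $\dist(\widehat\P,\P)\le C\eps$ with probability at least $2/3$. The theorem follows on replacing $\eps$ by $\eps/C$.

\emph{Step 1: the population loss.} By \eqref{eq:fp}, $\|\partial_t\rho^h_t\|_2\le\Lambda/h+L\Lambda/\sqrt h$. Hence $\|\rho^h_t-\mu_i\|_2\le M^C/T$ for $t\in I_i$. If $C_2$ is large, replacing $\rho^h_t$ by $\mu_i$ changes each of the integrals below by at most $\eps^2$.

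Let $v_i$ and $a_i$ be the averages of $b^h_t$ and of $\Phi_hb_t$ over $t\in I_i$. Both are bounded by $L$, and $a_i$ is a gradient. Put
\[
R_i(\varphi)=\int\mathcal E(\nabla\varphi,v_i)\,\mu_i,\qquad e_i^2=\int|v_i-a_i|^2\mu_i .
\]
By Jensen's inequality and Proposition~\ref{prop:smooth}(i),
\begin{equation}\label{eq:ei}
\frac1T\sum_{i<T}e_i^2\le21\eps^2 .
\end{equation}
The equation for $\rho^h$ gives, for $\varphi\in\mathcal V$,
\[
T\int\varphi\,(\mu_{i+1}-\mu_i)=T\int_{I_i}\int(\Delta\varphi+b^h_t\cdot\nabla\varphi)\rho^h_t\dd t .
\]
This is within $\eps^2$ of $\int(\Delta\varphi+v_i\cdot\nabla\varphi)\mu_i$.

The integrands in $\widehat R_i$ are bounded by $TM^C$ and are $TM^C$-Lipschitz in $\varphi$. Apply Hoeffding's inequality on a net of $\mathcal V$ with $(TM)^{CM}$ points, and take a union bound over the net and over $i$. If $C_3$ is large, then with probability at least $5/6$,
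\begin{equation}\label{eq:unif}
\Big|\widehat R_i(\varphi)+\frac12\int|v_i|^2\mu_i-R_i(\varphi)\Big|\le2\eps^2\qquad\text{for all }i<T\text{ and }\varphi\in\mathcal V .
\end{equation}
The truncated Fourier series of $\widehat\mu_0$ estimates $\mu_0$ in $L^2$ with bias at most $\Lambda e^{-hD}\le\eps$ and variance at most $M/n_0$. So with probability at least $5/6$ we also have $\|\widehat\rho_0-\mu_0\|_1\le4\eps$. From now on we fix data for which both events hold.

\emph{Step 2: the drift.} Let $\nabla\varphi^*_i$ be the truncation of $a_i$ to the frequencies $|k|^2\le D$. Then $\varphi^*_i\in\mathcal V$ and $\|\nabla\varphi^*_i-a_i\|_2\le Le^{-hD}$. By \eqref{eq:gap}, the Lipschitz bound on $\mathcal E$ and $\|\mu_i\|_2\le\Lambda$,
\[
R_i(\varphi^*_i)\le\tfrac12e_i^2+2\Lambda L^2e^{-hD}\le\tfrac12e_i^2+\eps^2 .
\]
By \eqref{eq:unif}, $R_i(\widehat\varphi_i)\le\frac12e_i^2+6\eps^2$. The lower bound in \eqref{eq:gap} gives $\int|\clip(\nabla\widehat\varphi_i)-v_i|^2\mu_i\le e_i^2+12\eps^2$. Write $a_{[t]}=a_i$ for $t\in I_i$. Using \eqref{eq:ei}, we obtain
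\begin{equation}\label{eq:drift}
\int_0^1\!\!\int|\widehat b_t-a_{[t]}|^2\rho^h_t\dd t\le C\eps^2 .
\end{equation}

\emph{Step 3: the law on paths.} The drift $\Phi_hb_t$ may oscillate in time, so it need not be close to $a_{[t]}$. We absorb the difference into a small shift of the path. Let $X$ have law $\P^h$, lifted to $\mathbb R^d$, and set
\[
\eta_t=\int_0^t(\Phi_hb_r-a_{[r]})(X_r)\dd r,\qquad X'_t=X_t-\eta_t .
\]
At each fixed point of space, the field $\Phi_hb_r-a_{[r]}$ has zero integral over every $I_i$. It is bounded by $2L$ and is $2L/\sqrt h$-Lipschitz in space. Therefore
\[
\sup_t|\eta_t|\le\frac{2L}T+\frac{2L}{\sqrt h}\sum_{i<T}\int_{I_i}|X_r-X_{\tau_i}|\dd r,
\qquad\text{so that}\qquad\E\sup_t|\eta_t|^2\le\frac{M^C}T .
\]
Let $\Q$ be the law of $X'$ on the torus. For $C_2$ large, $\dist(\P^h,\Q)\le2\,\E\sup_t|\eta_t|\le\eps$.

The drift of $X'$ differs from $\widehat b_t(X'_t)$ by
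\[
(b^h_t-\Phi_hb_t)(X_t)+(a_{[t]}-\widehat b_t)(X_t)+\big(\widehat b_t(X_t)-\widehat b_t(X'_t)\big).
\]
Each of the three terms has norm at most $C\eps$ in $L^2(\mathrm dt\otimes\P^h)$. For the first this is Proposition~\ref{prop:smooth}(i), and for the second it is \eqref{eq:drift}. For the third, $\widehat b_t$ is $M^C$-Lipschitz with $C$ independent of $C_2$, so it suffices to take $C_2$ large.

By \eqref{eq:girsanov} and Pinsker's inequality, $\Q$ is within $C\eps$ in total variation of the diffusion with drift $\widehat b$ started from $\mu_0$. Replacing $\mu_0$ by $\widehat\rho_0$ costs at most $C\eps$ more. Hence $\dist(\Q,\widehat\P)\le C\eps$. Finally, $\dist(\P,\P^h)\le C\eps$ by Proposition~\ref{prop:smooth}(ii). The triangle inequality concludes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The gradient assumption makes trajectories identifiable, but the information that identifies them can lie in interactions among many coordinates. For drifts of norm at most $L$, accuracy $\eps$ requires interactions of order $L^4/\eps^2$, and up to a logarithm no more. The consistency result of \cite{LZKS} can therefore be upgraded, with a different estimator, to a guarantee that is polynomial in $d$ at each fixed accuracy. No estimator has a guarantee that is polynomial in both $d$ and $1/\eps$, however the time points are chosen. The example \eqref{eq:wave} also shows a risk in selecting genes before inferring trajectories. Discarding one coordinate in the support of $s$ leaves data that are exactly those of Brownian motion, while the first coordinate keeps rotating.

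\subsection{Prospects for future work}

\paragraph*{Theoretical directions.}
A factor $\log(\Lambda L/\eps)$ separates our two exponents, and we do not know whether it is needed. Our proofs are for the flat torus, and the examples rotate a periodic coordinate. We have not treated confining potentials on $\mathbb R^d$. The examples also rely on the time dependence of the potential, and the exponent for time-independent potentials may be smaller.

\paragraph*{Experimental design.}
If the same cell can be observed at two times, $\Rot(\P)$ can be estimated within $\eps$ from $O(\eps^{-2})$ pairs in any dimension. Lineage tracing supplies a noisy form of such pairs. It would be useful to know how much of it is needed to remove the dependence on the dimension.

\appendix

\section{Background on entropy and the heat equation}\label{sec:appendix}

\paragraph*{Entropy.}
Relative entropy is jointly convex, satisfies the chain rule and decreases under measurable maps. Pinsker's inequality bounds the total variation distance by $\sqrt{\Ent/2}$. Jensen's inequality gives $\Ent(\rho|\vol)\le2\log\|\rho\|_2$. For probability measures $\mu,\nu$ and a bounded function $f$,
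\begin{equation}\label{eq:dual}
\int f\dd\mu\le\Ent(\mu|\nu)+\log\int e^f\dd\nu .
\end{equation}
See \cite[Chapter 4]{BLM} for these facts.

Let $\mathrm dX_t=A_t\dd t+\sqrt2\dd B_t$, where $A$ is a bounded progressively measurable process. Let $\Q$ be the law of the diffusion with the same initial law, the same diffusivity and a bounded drift $b'$. Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\Ent(\mathrm{Law}(X)|\Q)\le\frac14\,\E\int_0^1|A_t-b'(t,X_t)|^2\dd t .
\end{equation}

\paragraph*{Gaussian measures.}
Let $\gamma$ be a standard real or complex Gaussian measure in any dimension, and let $W_2$ be the quadratic Wasserstein distance. Talagrand's inequality \cite{Tal} states that for every probability measure $\mu$,
\begin{equation}\label{eq:talagrand}
W_2(\mu,\gamma)^2\le2\,\Ent(\mu|\gamma).
\end{equation}
Gaussian concentration \cite[Theorem 5.5]{BLM} states that a centered Lipschitz function $f$ of a standard real Gaussian vector satisfies $\E e^{zf}\le\exp(z^2\Lip(f)^2/2)$ for all real $z$.

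\paragraph*{Bernstein's inequality.}
If $f$ is a finite linear combination of functions $e^{i\omega t}$ with real frequencies $|\omega|\le\Omega$, then $\sup_{\mathbb R}|f'|\le\Omega\sup_{\mathbb R}|f|$; see \cite[Chapter 11]{Boas}.

\paragraph*{The heat equation.}
Recall that $\|f\|_*=\sup_{t\in[0,1]}\|f_t\|_2$.

\begin{lemma}\label{lem:heat}
Let $r$, $A$ and $f$ be smooth and complex valued on $[0,1]\times\T^d$, with $\partial_tr=\Delta r+\dv A+f$. Then
\[
\|r\|_*\le\|r_0\|_2+\|A\|_*+\|f\|_* .
\]
If all the frequencies of $r_0$, $A$ and $f$ satisfy $|k|\ge j$, then
\[
\|r_t\|_2\le e^{-j^2t}\|r_0\|_2+j^{-1}\|A\|_*+j^{-2}\|f\|_* .
\]
\end{lemma}

\begin{proof}
By linearity we may treat $r_0$, $f$ and $A$ separately. The contributions of $r_0$ and $f$ are bounded by Duhamel's formula. When $r_0=f=0$, integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\|r_t\|_2^2\le-\|\nabla r_t\|_2^2+\|A\|_*^2 .
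\]
For the first bound, drop the gradient term and integrate. For the second, use $\|\nabla r_t\|_2\ge j\|r_t\|_2$ and Gr\"onwall's lemma.
\end{proof}

\end{document}
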